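# Validating and Stacking Specialist Predictions of Binary Outcomes at the Full Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

A specialist prediction function is trained on all $n$ observations of a study and then used in that study's population. Its error depends on $n+1$ observations from one distribution, and no available study supplies that many. We show that the error can nevertheless be estimated across $K$ studies if outcomes are binary, the studies share a covariate distribution, and $n\ge C\log^2K$. The learners and the study-specific outcome models are arbitrary. The main step is an estimator with exponentially small bias for any bounded function of $n+1$ observations, computed from $n$ labeled observations and some unlabeled covariates. For exchangeable studies, it yields stacking weights for $L$ learners whose risk is within $O(\log^2K\sqrt{\log L/K})$ of the best weights common to all studies. Up to powers of $\log K$, this rate is minimax for selecting a classifier when $\log L\le K$, and for squared-error stacking when $\sqrt K\le L\le K^{O(1)}$. With unrestricted bounded outcomes, or unrestricted study-specific covariate distributions, no number of studies suffices. The procedure needs a number of model fits that is quasi-polynomial in $K$.

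## 1 Introduction

Multi-study stacking combines prediction functions trained on different datasets (Patil and Parmigiani, 2018). Ren et al. (2020) separate two goals. A *generalist* predicts in a new study, and a *specialist* predicts in one of the observed studies. They prove an oracle inequality for generalists, with remainder of order $\sqrt{\log(KL)/K}$ plus a term controlled by the convergence of the learners.

Specialists present a different obstacle. Reusing the training data favors whichever model fits them most closely. Cross-study validation scores a model on the wrong population. Within-study cross-validation (CV) uses the right population but scores a model trained on fewer observations than the one deployed. Averaging over studies reduces the variance of these estimates and leaves their biases unchanged.

Existing guarantees change the benchmark or restrict the learners. The oracle inequalities of van der Laan et al. (2006) concern learners trained on the reduced samples. Full-sample results use stability (Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002) or affine structure (Bellec, 2018; Peng, 2026). The closest multi-study result is that of Maurer (2005), who studies the same average risk as we do. His bounds contain a stability term that does not decrease with $K$. For unrestricted learners, Luo and Barber (2024) show that testing the risk at sample size $n$ requires many times $n$ observations. Their nearly optimal test uses batches of $n+1$ labeled observations from a common distribution. With $K$ heterogeneous studies of size $n$, there is no such batch.

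We show that for binary outcomes the missing label is not needed. Exactly unbiased estimation is impossible, because the target is a polynomial of degree $n+1$ in the study's distribution (Halmos, 1946). However, with $O(\log^2(1/\eta))$ unlabeled covariates, and $n$ at least of that order, we obtain bias at most $\eta$ and standard deviation $O(\log^2(1/\eta))$. This holds for every distribution and every learner (Proposition 1). When covariates have a common distribution, as in the hierarchical model of Ren et al. (2020), another study supplies the unlabeled covariates. Averaging over studies then gives confidence intervals and a specialist oracle inequality (Proposition 2). We prove lower bounds and show that the main assumptions cannot be dropped (Propositions 3 and 4). Finally, under the same assumptions, $K$ studies of size $n$ determine the risk of any learner up to sample size $n+\Theta(\log K)$, and in general no further (Proposition 5).

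Without covariates, the problem reduces to the missing moment in binomial empirical Bayes estimation (Robbins, 1956), and to approximating $t^{n+1}$ by polynomials of lower degree (Newman and Rivlin, 1976). With covariates, the regression function is unrestricted and the polynomial has no such symmetry. Our proof uses the Krawtchouk identity of coding theory (Delsarte, 1973) and the duality between approximation and indistinguishability (Bogdanov, Ishai et al., 2016). Related limits on sharp thresholds are known for perfect secret sharing over small alphabets (Bogdanov, Guo et al., 2016) and for symmetric distributions on bit strings (Bogdanov et al., 2019). We need an approximate statement that holds without symmetry and controls the variance. Two of our counterexamples use the scheme of Shamir (1979).

## 2 Specialist predictions

### 2.1 Notation

Study $k=1,\dots,K$ provides a sample $\mathcal S_k$ of $n$ independent pairs $(x,y)$ from a distribution $P_k$. Given these distributions, the studies are independent. A learner is any measurable map from a training sample and a covariate value to a prediction in $[0,1]$. Training learner $\ell\le L$ on all of $\mathcal S_k$ gives the prediction function $\hat Y_k^\ell$. The stacked specialist is

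$$
\hat Y_{w,k}=\sum_{\ell=1}^L w_\ell\hat Y_k^\ell,\qquad w\in W=\{w:\|w\|_1\le1\}.
$$

A learner may use auxiliary information independent of the $K$ studies, which we treat as fixed. For example, it may be an entire specialist stacking procedure, with or without data reuse, that borrows prediction functions from an auxiliary collection of studies. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Specialist risk

We use the following assumptions.

**A1.** The outcome is binary: $y\in\{0,1\}$.

**A2.** All $P_k$ have the same covariate distribution $F_X$, which may be unknown.

**A3.** The distributions $P_1,\dots,P_K$ are independent draws from an unknown $Q$.

The functions $P_k(y=1\mid x)$ are unrestricted and may take the values 0 and 1. Under A3, the specialist risk is

$$
R(w)=\mathbb E\big(y-\hat Y_{w,k}(x)\big)^2,
$$

where the expectation is over $P_k$, the sample $\mathcal S_k$, and a new $(x,y)\sim P_k$. The oracle knows $Q$ and minimizes $R$ over $W$. The *regret* of a procedure is its expected loss in study $k$ minus $\min_WR$. For selection under another loss, the oracle chooses the learner with the smallest expected loss.

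The oracle weights are common to all studies, although each learner may adapt to its study in any way. Proposition 4 shows that study-specific oracle weights cannot be matched under A1–A3.

## 3 Specialist stacking

### 3.1 Data reuse and within-study CV

Let $x$ be uniform on $\mathbb F_2^{n+1}$ and $y=\langle\theta,x\rangle$, with $\theta$ varying between studies. Consider the learner that returns the implied label when $x$ is in the span of the training covariates, and $1/2$ otherwise.

Its training error is zero, while its risk is at least $1/8$. The $n$ training covariates are linearly independent with probability above $1/2$. When they are, the last one adds a quarter of the covariate space to the span. Leave-one-out CV therefore overestimates the risk by at least $1/32$. These biases persist for all $n$ and $K$.

### 3.2 An estimator with exponentially small bias

Let $\varphi$ be a measurable function of $n+1$ observations with $|\varphi|\le1$. An example is the loss at the last observation of a learner trained on the first $n$. Fix integers $a\ge4$ and $b\ge1$, and put

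$$
h=4a^2b,\qquad \Lambda=(2\sqrt a)^b,\qquad
\eta=\sqrt{2h+1}\,(0.95)^{ab},\qquad V=h+\sqrt\Lambda. \tag{1}
$$

For $A\subset\{1,\dots,2h\}$ and $s\in\{-1,1\}^{2h}$, write $\chi_A(s)=\prod_{i\in A}s_i$. For a function $v$ on the subsets of size $j$, define

$$
M_jv(s)=\operatorname*{avg}_{|A|=j}v(A)\chi_A(s),\qquad
\|v\|^2=\operatorname*{avg}_{|A|=j}v(A)^2 .
$$

Let $E_i$ be the operator that averages a function of $s$ over the two values of $s_i$. Given $n$ labeled observations and $h+1$ unlabeled covariates, we proceed in four steps.

1. Set aside $n+1-h$ labeled observations. Pool the other $h-1$ with the unlabeled covariates, and number the pool $1,\dots,2h$ in uniformly random order. Let $B$ be the set of labeled positions.

2. For every $A$ of size $h$ and every $s$, let $\varphi_A(s)$ be the value of $\varphi$ on the observations set aside, followed by $(x_i,(1+s_i)/2)$ for $i\in A$ in increasing order. Compute
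$$
c(A)=\operatorname*{avg}_s\varphi_A(s)\chi_A(s),\qquad
\varphi_{A,i}=E_i\prod_{i'\in A,\ i'<i}(1-E_{i'})\,\varphi_A\quad(i\in A).
$$

3. Find functions $v_0,\dots,v_{h-1}$ satisfying the convex constraints
$$
\sum_{j<h}\|v_j\|\le\sqrt\Lambda,\qquad
\max_s\Big|M_hc(s)-\sum_{j<h}M_jv_j(s)\Big|\le\eta. \tag{2}
$$
Take the solution of least Euclidean norm.

4. With $s_i=2y_i-1$ for $i\in B$, return
$$
T_\varphi=h\operatorname*{avg}_{i\notin B}\varphi_{B\cup\{i\},i}(s)
+\sum_{j<h}\ \operatorname*{avg}_{A\subset B,\ |A|=j}v_j(A)\chi_A(s). \tag{3}
$$

The function $\varphi_{A,i}$ depends only on the coordinates in $A\setminus\{i\}$, so (3) uses only observed labels. Its first term accounts for every part of $\varphi_A$ that omits at least one label. The second replaces the interaction of all $h$ labels by interactions of lower order. The main point is that this replacement always exists.

**Proposition 1.** *Let $h\le n+1$. Then (2) always has a solution. Let $P$ be any distribution with a binary outcome. If the labeled observations and the unlabeled covariates are drawn independently from $P$ and from its covariate marginal, then*

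$$
\Big|\mathbb E\,T_\varphi-\int\varphi\,dP^{\otimes(n+1)}\Big|\le\eta,
\qquad \mathbb E\,T_\varphi^2\le V^2 .
$$

With $b=1$, the bias decreases exponentially in $a$, while the standard deviation is $O(a^2)$.

### 3.3 Cross-study stacking for specialists

Write $R(w)=w^\intercal\Sigma w-2u^\intercal w+\mathbb Ey^2$, where

$$
\Sigma_{\ell,\ell'}=\mathbb E\,\hat Y_k^\ell(x)\hat Y_k^{\ell'}(x),\qquad
u_\ell=\mathbb E\,y\hat Y_k^\ell(x).
$$

Each of these $J=L^2+L$ entries is the mean of a bounded function of $n+1$ observations from one study. For a target study $k$, we proceed as follows.

1. Form $K'=\lfloor(K-1)/2\rfloor$ disjoint pairs from the other studies.
2. In each pair, compute $T_\varphi$ for every entry. The first study provides the labeled sample and the second provides the unlabeled covariates.
3. Split the pairs into $G=\lceil\log_2J\rceil$ groups of size $\lfloor K'/G\rfloor$. Estimate each entry by the median of its group means (Nemirovsky and Yudin, 1983).
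4. Let $\hat w$ minimize $w^\intercal\hat\Sigma w-2\hat u^\intercal w$ over $W$, and predict with $\hat Y_{\hat w,k}$.

If $G>K'$, take any $\hat w\in W$. For selection, estimate the $L$ risks in the same way and choose the smallest. The target study is used entirely for training and plays no part in choosing its weights.

## 4 Properties of specialist prediction models

### 4.1 Specialist models and oracle ensembles

**Proposition 2.** *Assume A1 and A2, and let $K\ge3$, $L\ge2$ and $n\ge h+1$.*

*(i) Fix any $P_1,\dots,P_K$, a learner, and a loss with values in $[0,1]$. Let $R_k$ be the learner's expected loss under $P_k$ at sample size $n$. Let $T_k$ be its estimate (3), with unlabeled covariates from study $k+1$ (cyclically). Then*

$$
\Big\{\mathbb E\Big(\frac1K\sum_kT_k-\frac1K\sum_kR_k\Big)^2\Big\}^{1/2}\le\eta+V\sqrt{3/K}.
$$

*(ii) If A3 also holds, then for arbitrary learners*

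$$
\mathbb E\big(y-\hat Y_{\hat w,k}(x)\big)^2-\min_{w\in W}R(w)\le6\eta+CV\sqrt{\frac{\log L}{K}} .
$$

*The same bound holds for selection under any loss with values in $[0,1]$.*

*In particular, take $b=1$ and $a=\lceil10\log K\rceil$, and suppose $n>4a^2$. The bounds in (i) and (ii) are then at most*

$$
\frac{C\log^2K}{\sqrt K}\qquad\text{and}\qquad C\log^2K\sqrt{\frac{\log L}{K}} . \tag{4}
$$

By Markov's inequality, dividing the bound in (i) by $\sqrt\alpha$ gives the half-width of a confidence interval of level $1-\alpha$. This interval does not require exchangeable studies.

**Remark.** Steps 2 and 3 of Section 3.2 use at most $8^h$ evaluations of $\varphi$ and a convex program of size $e^{O(h)}$. For (4), this is $\exp\{O(\log^2K)\}$. Alternatively, fix $a$ and take $b=\lceil10a^{-1}\log K\rceil$. Both sizes are then polynomial in $K$, and the regret is $O_a(K^{-1/2+\gamma}\sqrt{\log L})$ with $\gamma=5\log(2\sqrt a)/a$. This $\gamma$ can be made arbitrarily small. The constants are large, and we do not claim that the procedure is practical at typical study sizes.

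The following lower bounds apply to all procedures, including those that know the learners and $F_X$ and predict outside the stacking class.

**Proposition 3.** *Let $L\ge2$ and $n\ge\log_2K$. In each case below there are a distribution $F_X$ and $L$ learners such that every procedure has the stated regret for some $Q$ satisfying A1–A3.*

*(i) For selection under the loss $|y-\hat y|$, the regret is at least $c\min\{1,\sqrt{\log L/K}\}$.*

*(ii) For stacking under squared error, the regret is at least $c\min\{L/K,\,K^{-1/2}\}$.*

The loss in (i) is the misclassification probability of a randomized classifier. Thus (4) is optimal up to powers of $\log K$ for classifier selection when $\log L\le K$, and for stacking when $\sqrt K\le L\le K^{O(1)}$. We do not determine the squared-error rate for other library sizes. For fixed $L$ it lies between $K^{-1}$ and $K^{-1/2}\log^2K$.

### 4.2 The role of the assumptions

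**Proposition 4.** *Consider squared error and assume A3. For every $n$, each setting below contains a family of models and two learners for which the stated bound on the worst-case regret holds for every $K$ and every procedure.*

*(i) If A2 holds with known $F_X$, but outcomes may take any values in $[0,1]$, the regret is at least $1/25$.*

*(ii) If A1 holds, but covariate distributions may differ between studies and no additional covariates are observed, the regret is at least $1/33$.*

*(iii) If A1 and A2 hold, but the oracle may choose its learner knowing $P_k$, the regret is at least $1/32$.*

*(iv) If A1 and A2 hold, the regret is at least $e^{-(n+1)}/4$.*

For a converse to (iv), apply Proposition 2 with $n\ge65$, $a=4$ and $b=\lfloor(n-1)/64\rfloor$, and let $K\to\infty$. With two learners, the limiting minimax regret is thus $e^{-\Theta(n)}$ for binary outcomes. For general bounded outcomes it stays bounded away from zero as $n$ grows. Our example for (i) uses a number of outcome values that grows with $n$. We leave open the case of a fixed number of classes greater than two.

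### 4.3 Larger training sets

Investigators may also want the risk of a learner in a study larger than those observed. Let $R_{n+m}$ be its specialist risk under squared error when it is trained on $n+m$ observations.

**Proposition 5.** *Assume A1–A3, with $K\ge3$ and $n\ge\log K$.*

*(i) If $0\le m<\lfloor c\log K\rfloor$, then for every learner $R_{n+m}$ can be estimated with root mean squared error at most $CK^{-c}$, uniformly in $Q$.*

*(ii) If $m\ge\log_2K$, there is a learner for which every estimator of $R_{n+m}$ has worst-case mean absolute error at least $1/32$.*

## A Proof of Proposition 1

If $s,s'\in\{-1,1\}^{2h}$ differ in $d$ coordinates, define the normalized Krawtchouk polynomial

$$
\kappa_j(d)=\operatorname*{avg}_{|A|=j}\chi_A(s)\chi_A(s').
$$

**Lemma 1.** *The function $j\mapsto\kappa_j(d)$ is a polynomial of degree at most $d$, and $\kappa_j(2h-d)=(-1)^j\kappa_j(d)$. For $h/2\le j\le h$,*

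$$
|\kappa_j(d)|\le(2h+1)(5/8)^{\min(d,\,2h-d)} .
$$

*Proof.* Let $D$ be the set of coordinates where $s$ and $s'$ differ. Expanding $\prod_{i\in D}(1-2\cdot\mathbb I(i\in A))$ gives

$$
\kappa_j(d)=\sum_{l=0}^d\binom dl(-2)^l\binom jl\Big/\binom{2h}l ,
$$

which proves the first claim. Replacing $s'$ by $-s'$ proves the second.

For the bound, put $\rho=j/(2h)\in[1/4,1/2]$. The coefficient of $z^j$ in

$$
(1-\rho-\rho z)^d(1-\rho+\rho z)^{2h-d}
$$

is $\kappa_j(d)\,\mathbb P\{\mathrm{Bin}(2h,\rho)=j\}$. This probability is at least $1/(2h+1)$, since $j$ is a mode. On $|z|=1$ each linear factor has modulus at most 1. The product of one factor of each kind has modulus at most $(1-\rho)^2+\rho^2\le5/8$. A coefficient of a polynomial is bounded by its maximum modulus on the unit circle, and the claim follows. □

**Lemma 2.** *Let $p(z)=\sum_{t=0}^\tau p_tz^t$ be a real polynomial with $p_0=1$, $\sum_t|p_t|\le\Lambda$, and a zero of order at least $r\ge1$ at $z=1$. Suppose $h/2+2\tau\le j\le h$, and set $I=\{j-2t:t\ge1,\ p_t\ne0\}$. For every function $c$ on the subsets of size $j$ with $\|c\|\le1$, there are functions $v_i$, $i\in I$, such that*

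$$
\sum_{i\in I}\|v_i\|\le\sqrt\Lambda,\qquad
\Big\|M_jc-\sum_{i\in I}M_iv_i\Big\|_\infty\le\delta:=\big\{(2h+1)\Lambda(5/8)^r\big\}^{1/2}.
$$

*Proof.* The zero at 1 implies $\sum_tp_tq(t)=0$ for every polynomial $q$ of degree less than $r$. All the levels $j-2t$ have the same parity. By Lemma 1, $\sum_tp_t\kappa_{j-2t}(d)$ therefore vanishes when $\min(d,2h-d)<r$. For the remaining $d$ we use the bound in Lemma 1. Hence

$$
\Big|\sum_tp_t\kappa_{j-2t}(d)\Big|\le\delta^2\qquad(0\le d\le2h). \tag{5}
$$

Let $\nu$ be a signed measure on $\{-1,1\}^{2h}$ with $\sum_s|\nu(s)|\le1$. For $|A|=i$, put $\hat\nu_i(A)=\sum_s\nu(s)\chi_A(s)$. Writing $d(s,s')$ for the Hamming distance, we have

$$
\|\hat\nu_i\|^2=\sum_{s,s'}\nu(s)\nu(s')\kappa_i(d(s,s')).
$$

Combining this identity with (5) and $p_0=1$ gives $\|\hat\nu_j\|^2\le\Lambda\max_{i\in I}\|\hat\nu_i\|^2+\delta^2$. Thus

$$
\|\hat\nu_j\|\le\sqrt\Lambda\max_{i\in I}\|\hat\nu_i\|+\delta. \tag{6}
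$$

The minimax theorem for a bi-affine function on finite-dimensional compact convex sets gives

$$
\min_{\sum\|v_i\|\le\sqrt\Lambda}\Big\|M_jc-\sum_iM_iv_i\Big\|_\infty
=\max_{\|\nu\|_1\le1}\Big\{\operatorname*{avg}_{|A|=j}c(A)\hat\nu_j(A)-\sqrt\Lambda\max_{i\in I}\|\hat\nu_i\|\Big\}.
$$

By the Cauchy–Schwarz inequality and (6), the right side is at most $\delta$. □

*Feasibility of (2).* We need a polynomial with small coefficients and a zero of high order at 1; see Borwein et al. (1999) for this type of extremal problem. Define

$$
\pi_a(z)=\binom{2a}a^{-1}\sum_{i=-a}^a(-1)^i\binom{2a}{a+i}z^{i^2}.
$$

This polynomial has degree $a^2$ and constant term 1. The absolute values of its coefficients sum to $4^a/\binom{2a}a\le2\sqrt a$. If $q$ has degree less than $a$, then $i\mapsto q(i^2)$ has degree less than $2a$, so its difference of order $2a$ vanishes. Hence $\pi_a$ has a zero of order at least $a$ at 1.

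The function $c$ in Step 2 is bounded by 1. Apply Lemma 2 with $p=\pi_a^b$, $\tau=a^2b=h/4$, $r=ab$ and $j=h$. For $a\ge4$ we have $(2\sqrt a)^{1/a}\le\sqrt2$, and $5\sqrt2/8<0.95^2$. Therefore $\delta\le\eta$, and (2) has a solution.

*Bias.* For the analysis, attach hidden labels drawn from $P(\cdot\mid x)$ to the unlabeled covariates. The numbered pool is then an iid sample from $P$. The set $B$ is a uniform subset of size $h-1$, independent of that sample.

Condition on the observations set aside and on the whole numbered pool, and let $s$ be the pool's vector of signs. Only $B$ remains random, and Steps 2 and 3 do not use $B$. Telescoping gives

$$
\varphi_A=\sum_{i\in A}\varphi_{A,i}+\prod_{i\in A}(1-E_i)\varphi_A
=\sum_{i\in A}\varphi_{A,i}+c(A)\chi_A .
$$

If $i$ is uniform outside $B$, then $B\cup\{i\}$ is a uniform set of size $h$ and $i$ is a uniform element of it. So the first term of (3) has conditional mean $\operatorname{avg}_A\varphi_A(s)-M_hc(s)$. The second term has conditional mean $\sum_jM_jv_j(s)$.

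By (2), the conditional mean of $T_\varphi$ is within $\eta$ of $\operatorname{avg}_A\varphi_A(s)$. Each $\varphi_A(s)$ has unconditional mean $\int\varphi\,dP^{\otimes(n+1)}$, which proves the bias bound.

*Second moment.* Since $s_i$ takes two values, $E_i$ forms half a sum and $1-E_i$ forms half a difference. Both are contractions in the supremum norm. The first term of (3) is therefore bounded by $h$. By Jensen's and Minkowski's inequalities, the second term has conditional $L^2$ norm at most $\sum_j\|v_j\|\le\sqrt\Lambda$. Thus $\mathbb ET_\varphi^2\le V^2$. □

## B Proof of Proposition 2

(i) By A2, Proposition 1 applies to each $T_k$. The average has bias at most $\eta$. Each $T_k$ is independent of every other $T_j$ except its two cyclic neighbors, so the variance of the average is at most $3V^2/K$.

(ii) If $G>K'$, the bound holds for large $C$ because the loss is at most 4. Suppose $G\le K'$.

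For each entry, the $K'$ statistics are iid. Proposition 1, applied conditionally on the study distributions, shows that their mean is within $\eta$ of the entry and that their variance is at most $V^2$. A group mean therefore has standard deviation at most $\sigma=V\sqrt{2G/K'}$.

If the median deviates from the common mean by more than $t\sigma$, then at least half of the group means do. For $t\ge1$, Chebyshev's inequality and a union bound show that this has probability at most $(2/t)^G$. Let $Z$ be the largest estimation error among the $J\le2^G$ entries. Then

$$
\mathbb EZ\le\eta+\sigma\Big\{4+J\int_4^\infty(2/t)^G\,dt\Big\}\le\eta+8\sigma .
$$

On $W$, the estimated criterion differs from $R(w)-\mathbb Ey^2$ by at most $3Z$. Hence $R(\hat w)-\min_WR\le6Z$. The weights are independent of $(P_k,\mathcal S_k)$, so the expected loss of the procedure is $\mathbb ER(\hat w)$. For selection, the same argument gives $2Z$ in place of $6Z$.

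Finally, for $b=1$ and $a=\lceil10\log K\rceil$, (1) gives $\eta\le3aK^{-1/2}$ and $V\le5a^2$. This proves (4). □

## C Proof of Proposition 3

Let $x$ be uniform on $\mathbb F_2^{n+1}$ and $y=\langle\theta,x\rangle$. Let $H_1,\dots,H_D$ be functions of $\theta$ that are orthonormal and have mean zero under the uniform distribution, with $\sum_jH_j^2\equiv D$. For $\omega\in\{-1,1\}^D$, put

$$
g_\omega=\beta\sum_j\omega_jH_j,\qquad\beta=\frac1{16\sqrt K}.
$$

Both choices of $H$ below satisfy $|g_\omega|\le1$. Under $Q_\omega$, let $\theta$ have density $1+g_\omega/2$ with respect to the uniform distribution. We draw $\omega$ uniformly and bound the average regret from below.

We give the procedure the collection $\Theta$ of the other studies' parameters, from which their data can be simulated. Let $\mathbb E_0$ denote expectation when the target study's $\theta$ is instead uniform and independent of $(\omega,\Theta)$.

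Put $s=2y-1$ for the test label. Let $F$ be the event that the test covariate lies outside the span of the target study's training covariates. Off $F$, all our learners return the implied label and incur no loss. On $F$, write a prediction as $(1+f)/2$. We may assume $|f|\le1$, and we set $f=0$ off $F$.

Under $\mathbb E_0$ and on $F$, the sign $s$ is a fair coin given the training data, the test covariate, $\omega$ and $\Theta$. Therefore

$$
\mathbb E[fs]=\tfrac12\mathbb E_0[fs\,g_\omega(\theta)],\qquad
\tfrac12\mathbb E_0f^2\le\mathbb Ef^2\le\tfrac32\mathbb E_0f^2. \tag{7}
$$

*What a procedure can gain.* Let $\hat\omega=\mathbb E[\omega\mid\Theta]$. Pinsker's inequality, the independence of the $\omega_j$, and the bound of Kullback–Leibler divergence by $\chi^2$ divergence give

$$
\mathbb E\|\hat\omega\|_2^2\le2\sum_jI(\omega_j;\Theta)\le2I(\omega;\Theta)\le K\beta^2D/2 .
$$

For a procedure, $g_\omega$ in (7) can be replaced by its conditional mean given $\Theta$. The Cauchy–Schwarz inequality and orthonormality then give

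$$
\mathbb E[fs]\le\tfrac12(\mathbb E_0f^2)^{1/2}\,\beta\sqrt{D/512}. \tag{8}
$$

*What the learners can gain.* Define $\zeta_j=\mathbb I(F)\,\mathbb E_0[sH_j(\theta)\mid\mathcal S_k,x]$. By Jensen's inequality, $\|\zeta\|_2^2\le D$.

With probability above $1/4$, the $n+1$ covariates form a basis. Exactly two parameters $\theta_0,\theta_1$ then fit the training data, and they give test labels 0 and 1. In this case $\zeta=\{H(\theta_1)-H(\theta_0)\}/2$. Under $\mathbb E_0$, the unordered pair $\{\theta_0,\theta_1\}$ is uniform among pairs of distinct points. The conditional mean of $\|H(\theta_1)-H(\theta_0)\|_2^2$ is thus at least $2D$. It follows that

$$
\mathbb E_0\|\zeta\|_2^2\ge D/8,\qquad\mathbb E_0\|\zeta\|_2\ge\sqrt D/8. \tag{9}
$$

If $f$ is a function of $(\mathcal S_k,x,\omega)$, then (7) reads $\mathbb E[fs]=\frac\beta2\mathbb E_0[f\langle\omega,\zeta\rangle]$.

(i) Let $D=2^p$ be the largest power of two not exceeding $\min(\log_2L,K)$. Then $p\le n$. Index $j$ by $\mathbb F_2^p$ and take

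$$
H_j(\theta)=\sqrt D\,\mathbb I\{(\theta^{(1)},\dots,\theta^{(p)})=j\}(-1)^{\theta^{(n+1)}} .
$$

Use one learner for each $\omega$, with $f=\operatorname{sign}\langle\omega,\zeta\rangle$, and repeat learners if needed to reach $L$.

On $F$ the loss is $(1-fs)/2$, so the gain over predicting $1/2$ is $\mathbb E[fs]/2$. Khintchine's inequality gives $\mathbb E_\omega|\langle\omega,\zeta\rangle|\ge\|\zeta\|_2/\sqrt3$. By (9), the learner indexed by the true $\omega$ gains at least $\beta\sqrt D/(32\sqrt3)$ on average. By (8), a procedure gains at most $\beta\sqrt D/(64\sqrt2)$. The difference is at least $c\sqrt{D/K}$.

(ii) Let $D=\min(\lfloor L/2\rfloor,\lfloor\sqrt K\rfloor)$, and let the $H_j$ be distinct nontrivial characters of $\mathbb F_2^{n+1}$. Then $|\zeta_j|\le1$. Use the $2D$ learners with $f=\pm\zeta_j$, again with repeats. Their convex hull contains $f=(\beta/3)\langle\omega,\zeta\rangle$, since $\beta D\le1$.

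The gain over predicting $1/2$ on $F$ is now $\mathbb E[2fs-f^2]/4$. By (7) and (9), this convex combination gains at least $\beta^2D/192$ on average. By (7) and (8), a procedure gains at most

$$
\tfrac14\max_{t\ge0}\big\{t\beta\sqrt{D/512}-t^2/2\big\}=\beta^2D/4096 .
$$

The difference is at least $cD/K$. □

## D Proof of Proposition 4

In (i), (ii) and (iv) we use two models indexed by a uniform $\omega\in\{0,1\}$, and bound the average regret. Let $q$ be a large prime. Consider a uniformly random polynomial over $\mathbb F_q$ of degree at most $n$ with a prescribed coefficient of degree $n$. Its values at any $n$ distinct points are independent and uniform, whatever that coefficient is.

(i) Fix $\gamma\in\mathbb F_q$. Each study draws such a polynomial $p$ with top coefficient $\omega\gamma$. Let $x$ be uniform on $\mathbb F_q$ and $y=p(x)/q$, identifying $\mathbb F_q$ with $\{0,\dots,q-1\}$. The distribution of all observed data is free of $\omega$.

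Learner $\omega$ interpolates using the top coefficient $\omega\gamma$. Its risk in model $\omega$ is at most $n^2/q$. When the $n+1$ covariates are distinct,

$$
p(x)=p_0(x)+\omega\gamma\prod_{i\le n}(x-x_i),
$$

where $p_0$ is the interpolant of degree less than $n$. The loss of any prediction, averaged over $\omega$, is at least one quarter of the squared difference between the two possible labels.

If $\gamma$ is drawn uniformly, these labels are independent and uniform on $\{0,1/q,\dots,1-1/q\}$. Their mean squared difference is then $(1-q^{-2})/6$. So for some fixed $\gamma$, every procedure has average regret at least

$$
\Big(1-\frac{(n+1)^2}q\Big)\frac{1-q^{-2}}{24}-\frac{n^2}q ,
$$

which exceeds $1/25$ for large $q$.

We prove (iii) before (ii).

(iii) Use the model of Section 3.1 with uniform $\theta$, and define $F$ as in Appendix C. Every procedure has risk at least $\mathbb P(F)/4$.

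Let $e$ be the first coordinate vector and $U$ the span of the training covariates. Define $\mathcal E=\{e\notin U,\ x\in e+U\}\subset F$. The vectors $e,x_1,\dots,x_n$ are linearly independent with probability above $1/4$, so $\mathbb P(\mathcal E)\ge1/8$. On $\mathcal E$, the training data and $\theta^{(1)}$ determine the test label.

For $\sigma\in\{0,1\}$, let $\mathcal A_\sigma$ be the learner that returns the implied label off $F$, the label implied by $\theta^{(1)}=\sigma$ on $\mathcal E$, and $1/2$ otherwise. An oracle choosing $\sigma=\theta^{(1)}$ has risk $\{\mathbb P(F)-\mathbb P(\mathcal E)\}/4$. The regret is at least $1/32$.

(ii) Append $(\xi,p(\xi))$ to each covariate in (iii). Here $\xi$ is an independent uniform element of $\mathbb F_q$, and each study draws a polynomial $p$ with top coefficient $\theta^{(1)}\oplus\omega\in\{0,1\}$. The distribution of a study of size $n$ is free of $\omega$.

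Averaging over $\omega$, the target study's polynomial, its parameter $\theta$ and the other studies' data are independent. Every procedure therefore still has risk at least $\mathbb P(F)/4$.

Learner $\omega$ recovers $p$ from the $n$ training covariates and the test covariate whenever their values of $\xi$ are distinct. It deduces $\theta^{(1)}$ and applies $\mathcal A_{\theta^{(1)}}$. The regret is at least $1/32-(n+1)^2/q$, which exceeds $1/33$ for large $q$.

(iv) Let $x$ be uniform on $\{1,\dots,n+1\}$. Each study labels these points by a uniformly random binary vector of parity $\omega$. The distribution of the data is free of $\omega$, so every procedure has average loss at least $1/4$ at an unseen test covariate.

Learner $\omega$ repeats observed labels, uses the parity when all $n+1$ covariates are distinct, and otherwise predicts $1/2$. It gains $1/4$ on an event of probability $(n+1)!/(n+1)^{n+1}\ge e^{-(n+1)}$. □

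## E Proof of Proposition 5

(i) The risk is the mean of a function $\varphi\in[0,1]$ of $n+l$ observations, where $l=m+1$. Choose an integer $b\ge l$ with $n\ge71b$, and now put $h=70b$.

Set aside $n+l-h$ labeled observations. Pool the other $h-l$ with $h+l$ covariates from another study, and number the pool at random. Define $\varphi_A$ as before. The labeled set $B$ now has size $h-l$. Expanding each $\varphi_A$ in characters gives

$$
\operatorname*{avg}_{|A|=h}\varphi_A=\sum_{j=0}^h\binom hjM_jc_j ,
$$

where $c_j(A')$ is the average over $A\supset A'$ of the coefficient of $\chi_{A'}$ in $\varphi_A$. In particular $|c_j|\le1$.

Each term with $j\le h-l$ has a conditionally unbiased estimate, obtained by averaging over subsets of $B$ as in (3). For the other terms, let $\psi$ be the Taylor polynomial of $\pi_4^{-b}$ at 0 through degree $l-1$, and put $p=\pi_4^b\psi$. Then $p_0=1$ and $p_t=0$ for $0<t<l$. Moreover, $p$ has degree less than $16b+l$ and a zero of order at least $4b$ at 1.

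On $|z|\le1/100$ we have $|\pi_4(z)|\ge0.97$. Cauchy's estimate for the coefficients of $\psi$ gives

$$
\sum_t|p_t|\le\Lambda':=100^l(4/0.97)^b,\qquad\Lambda'(5/8)^{4b}\le100^l(0.8)^{2b}.
$$

For $j>h-l$ we have $j-2\deg p\ge h-32b-3l\ge h/2$. Lemma 2 therefore replaces $M_jc_j$ by terms of level at most $h-2l$, which can also be estimated from $B$. Since $\sum_{j>h-l}\binom hj\le(eh/l)^l$, the resulting statistic $T$ satisfies

$$
|\text{bias}|\le\sqrt{2h+1}\,(10eh/l)^l(0.8)^b,\qquad
(\mathbb ET^2)^{1/2}\le2^h\sqrt{\Lambda'}\le e^{C_1b}.
$$

For a small universal $c_1$, the condition $l\le c_1b$ implies $(10eh/l)^l\le1.1^b$. The bias is then at most $C(0.9)^b$.

Take $b=\lfloor c_2\log K\rfloor$ with $c_2\le\min\{1/71,\,1/(4C_1)\}$, and take $c\le c_1c_2/2$ in the statement. All the conditions above then hold. Averaging over studies as in Proposition 2(i) gives root mean squared error at most $C(0.9)^b+\sqrt3K^{-1/4}$. This is at most $CK^{-c}$ after decreasing $c$.

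(ii) Use the parity model on $\mathbb F_2^{n+m+1}$, with $\theta$ uniform subject to $\theta^{(1)}=\omega$. If $e$ lies outside the span of a study's covariates, the conditional distribution of its labels is free of $\omega$. By symmetry, $e$ lies in that span with probability at most $2^{-m-1}$. The two distributions of all observed data are thus within total variation distance $K2^{-m-1}\le1/2$.

Train the learner $\mathcal A_0$ of Appendix D on $n+m$ observations. Its loss on $\mathcal E$ is 0 in one model and 1 in the other, and elsewhere its losses agree. The two risks differ by at least $1/8$. The mean absolute error of any estimator, averaged over the two models, is therefore at least $\frac12\cdot\frac18\cdot(1-\frac12)=\frac1{32}$. □
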